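# ON THE FAILURE OF UNIFORM CONVERGENCE OF THE METHOD OF ELASTIC SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a single smooth, uniformly elliptic quasilinear equation, the method of elastic solutions converges in energy to a smooth solution. We show that its iterates can nevertheless be unbounded. This happens for an explicit analytic integrand F(∇u) with |D²F − I| ≤ ε, once ε√n exceeds a large absolute constant, n being the dimension. Hence the restriction of order n^{−1/2} in Koshelev's convergence theorem is necessary even for one equation. For smooth integrands that also depend on x and satisfy the natural growth conditions, unbounded iterates occur in every dimension n ≥ 3, for an open set of right-hand sides, however small the steps.

**1.** Let Ω ⊂ ℝⁿ be a smooth bounded domain and let f be smooth in its closure. We consider the scalar problem

$$Pu\equiv-\operatorname{div}a(x,\nabla u)=f,\qquad u|_{\partial\Omega}=0,\tag{1.1}$$

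where a = F_ξ, the function F(x,ξ) is smooth, and

$$\lambda I\le F_{\xi\xi}\le\Lambda I,\qquad\lambda>0,\tag{A}$$

$$|a_x|\le C(1+|\xi|)^2.\tag{B}$$

These are the natural conditions of Ladyzhenskaya and Ural'tseva. Under them (1.1) has a unique solution u, and it is smooth up to the boundary (²,³). Starting from u₀ = 0, put

$$u_{k+1}=u_k-\tau_kz_k,\qquad-\Delta z_k=Pu_k-f,\qquad z_k|_{\partial\Omega}=0.\tag{1.2}$$

Every u_k is smooth. A step of length τ multiplies the error in H₀¹ by at most

$$K=\max(|1-\tau\lambda|,\ |1-\tau\Lambda|).$$

The process (1.2) is Il'yushin's method of elastic solutions (⁴), also called the Zarantonello iteration (⁵). Its convergence in energy for elastic-plastic problems was proved in (⁶). Langenbach (¹) used the same contraction to verify the density hypothesis in his theory of least squares, and it now serves as a linearization in adaptive finite element methods (⁷).

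The harder question is whether the iterates converge uniformly. Koshelev (⁸) proved convergence in Hölder norms, for systems as well, under the condition

$$K\sqrt{1+(n-2)^2/(n-1)}<1.$$

For systems some such condition is unavoidable, because the solution itself may be singular. For a single equation the De Giorgi–Nash theorem removes this obstacle. To our knowledge it has not been determined whether the restriction can then be dropped. We show in Section 2 that it cannot.

We begin with the positive result, whose main estimate is also needed for the first example. For a vector field σ ∈ L², let Tσ be the solution w ∈ H₀¹ of Δw = div σ. Thus ‖∇Tσ‖₂ ≤ ‖σ‖₂.

**Lemma 1.** *Let Ω be a ball centered at 0, let ℓ ≥ 1 be an integer, and let 0 < α < ℓ. Put*

$$\gamma=n-2+2\alpha,\qquad\nu=\ell(\ell+n-2),\qquad\|\sigma\|_{(\alpha)}^2=\int_\Omega|\sigma|^2|x|^{-\gamma}dx,$$

*and assume αγ < ν. Let w_ℓ be obtained from Tσ by deleting the spherical harmonics of degree less than ℓ. Then*

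$$(1-\alpha\gamma/\nu)\,\|\nabla w_\ell\|_{(\alpha)}\le(1+\gamma/\sqrt\nu)\,\|\sigma\|_{(\alpha)}.\tag{1.3}$$

**Proof.** By approximation we may assume that σ vanishes near 0. There w_ℓ is harmonic and is O(|x|^ℓ). Let ω = |x|^{−γ}, so that Δω = 2αγ|x|^{−2}ω. Test the equation with ωw_ℓ outside a ball of radius r. The boundary terms are O(r^{2ℓ−2α}), and in the limit

$$\int\omega|\nabla w_\ell|^2-\alpha\gamma\int\omega\frac{w_\ell^2}{|x|^2}=\int\sigma\cdot(\omega\nabla w_\ell+w_\ell\nabla\omega).$$

Poincaré's inequality on spheres gives ν∫ω|x|^{−2}w_ℓ² ≤ ∫ω|∇w_ℓ|², and (1.3) follows. ∎

The next theorem is not new. It is Koshelev's theorem with a cruder constant, together with Meyers' argument (⁹) in the plane.

**Theorem 1.** *Let the step in (1.2) be constant. If n = 2 and K < 1, or if K < 1/(3√n), then u_k → u uniformly on compact subsets of Ω, at a geometric rate.*

**Proof.** The differences d_k = u_{k+1} − u_k satisfy d_{k+1} = Tg_k, where |g_k| ≤ K|∇d_k| pointwise. By interpolation, the norm of ∇T in L^p tends to 1 as p → 2. So ∇d_k → 0 geometrically in L^p for some p > 2, which settles the case n = 2.

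In general, take a ball B ⊂ Ω of fixed radius and place the origin at its center. Let T_B be the operator T for B. Apply (1.3) with ℓ = 1 and α = 1/2. The radial part of T_Bg has as its derivative the spherical mean of g·x/|x|. Therefore

$$\|\nabla T_Bg\|_{(1/2)}^2\le\big[1+4(1+\sqrt{n-1})^2\big]\|g\|_{(1/2)}^2\le9n\,\|g\|_{(1/2)}^2.$$

The function d_{k+1} − T_Bg_k is harmonic in B and its gradient is O(K^k) in L². Hence

$$\|\nabla d_{k+1}\|_{(1/2)}\le3K\sqrt n\,\|\nabla d_k\|_{(1/2)}+CK^k.$$

These norms decay geometrically, uniformly with respect to the center of B. Morrey's Dirichlet growth theorem completes the proof. ∎

**2. Examples.** In the first example Ω is the unit ball and F does not depend on x. Let n = 2m+1 or n = 2m+2. Write x = (x₀, x′, x″, x_\*), where x₀ ∈ ℝ, x′, x″ ∈ ℝ^m, and the coordinate x_\* is present only when n is even. Put

$$N(x)=x_0\big(|x'|^2-|x''|^2\big),\qquad F(\xi)=\frac{|\xi|^2}2+\frac\varepsilon6\,\frac{N(\xi)}{\sqrt{1+|\xi|^2}}.\tag{2.1}$$

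On the unit sphere |N| ≤ 0.4, |∇N| ≤ 1.2 and |D²N| ≤ 2.4, matrices being measured in the operator norm. The product rule then gives |D²F − I| ≤ ε.

**Theorem 2.** *There is an absolute constant C₀ with the following property. Let 0 < ε ≤ 1/5, 0 < τ̲ ≤ 1 and*

$$\underline\tau\,\varepsilon\sqrt n\ge C_0.$$

*Let F be given by (2.1), and let f = tN with t sufficiently large. For any steps τ_k ∈ [τ̲, 3/2], the iterates (1.2) converge geometrically in H₀¹ to the smooth solution u, and yet for each ρ ∈ (0,1)*

$$\max_{|x|\le\rho}|u_k|\ge2^k\qquad\text{for all large }k.$$

For τ_k = 1 we have K = ε. Theorems 1 and 2 therefore show that the threshold value of ε for locally uniform convergence lies between 1/(3√n) and C₀/√n, for all large n.

The proof uses a resonance: the inverse Laplacian integrates the lowest admissible spherical harmonic over the scales. Such reductions are familiar from the Euler equations (¹⁰,¹¹). Cubic forms divided by a norm occur as singular solutions of fully nonlinear equations in (¹²). Here the cubic enters the integrand and feeds the resonant harmonic back into itself with a gain of order ε√n.

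Call a function *symmetric* if it is invariant under O(m)×O(m) and x_\* → −x_\*, and changes sign under x₀ → −x₀ and under the exchange of x′ and x″. If g is one of these transformations and N∘g = ±N, then F(±gξ) = F(ξ). Consequently all u_k are symmetric. The polynomial N is harmonic, and every symmetric polynomial is N times an even polynomial. So the spherical expansion of a symmetric function contains only N and harmonics of degree at least 5.

Write x = e^{−s}θ with |θ| = 1, and let ⟨·⟩ denote the mean over θ. Put d = n+4. Let H be the positive multiple of N for which

$$\langle|\nabla H|^2\rangle=1,\qquad\text{so that}\qquad\langle H^2\rangle=\frac1{3d}.$$

A smooth symmetric function v vanishing on ∂Ω has the form

$$v=y(s)H(x)+v^\perp,\qquad y(0)=0,$$

where y is bounded and v^⊥ contains only degrees ≥ 5. For 0 < κ ≤ 1/2 define

$$\|g\|_\kappa=\sum_{j\ge0}e^{-\kappa j}\Big(\int_j^{j+1}\langle|g|^2\rangle\,ds\Big)^{1/2},\qquad[\sigma]_\kappa=\|e^{2s}\sigma\|_\kappa,$$

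$$Z_\kappa(v)=\int_0^\infty|y|e^{-\kappa s}ds,\qquad E_\kappa(v)=\|y'\|_\kappa+[\nabla v^\perp]_\kappa.$$

Both Z_κ(v) and E_κ(v) are finite. Until the end of the proof of Theorem 2, c and C denote positive absolute constants, and C_κ depends only on κ. Since

$$e^{2s}\nabla(yH)=y\nabla H(\theta)-y'H(\theta)\theta,\tag{2.2}$$

and the maximum of |y| on a unit interval is at most the integral of |y| + |y′| over it, we have

$$[\nabla v-y\nabla H]_\kappa\le E_\kappa(v),\qquad[\nabla v]_\kappa\le C\big(Z_\kappa(v)+E_\kappa(v)\big).\tag{2.3}$$

**Lemma 2.** *Let b be the gradient of N(ξ)(1+|ξ|²)^{−1/2}, let v be as above, and let w = Tb(∇v). Put δ = κ/8 and W = Z_{κ/2} + E_{κ/2}. If n exceeds an absolute constant, then*

$$\kappa Z_\kappa(w)+E_\kappa(w)\le C\sqrt n\,\big(Z_\kappa(v)+E_\kappa(v)\big),\tag{2.4}$$

$$\kappa Z_\kappa(w)\ge\sqrt n\,\big(cZ_\kappa(v)-CE_\kappa(v)-C_\kappa W(v)^{1-\delta}\big).\tag{2.5}$$

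**Proof.** Put σ = b(∇v), so that |σ| ≤ C|∇v|. The function w is smooth and symmetric. Write w = Y(s)H + w^⊥.

Apply Lemma 1 with ℓ = 5 and α = 2 or α = 4. For n ≥ 21 we have αγ/ν ≤ 9/10, and the resulting constant is at most C√n. The two squared norms of σ are proportional to

$$\int e^{\mp2s}\langle|e^{2s}\sigma|^2\rangle\,ds.$$

Thus the part of e^{2s}σ lying in j ≤ s < j+1 contributes to e^{2s}∇w^⊥ in i ≤ s < i+1 at most C√n e^{−|i−j|} times its own norm in L²(ds dθ). Summing over i and j gives

$$[\nabla w^\perp]_\kappa\le C\sqrt n\,[\sigma]_\kappa.$$

To find Y, set

$$p(s)=3d\,\langle H(\theta)\,\theta\cdot e^{2s}\sigma\rangle,\qquad q(s)=\langle\nabla H(\theta)\cdot e^{2s}\sigma\rangle.$$

Test the equation for w with η(s)H(x). By (2.2) and the identity θ·∇H = 3H,

$$\int e^{-ds}\big\{\eta\,(3dY-3Y'-3dq)-\eta'\,(3Y-Y'-p)\big\}\,ds=0.$$

This says that (d − ∂_s)(Y′+p) = 3dq. The homogeneous solution e^{ds} has infinite energy, so

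$$Y'(s)=-p(s)+3d\int_s^\infty e^{-d(r-s)}q(r)\,dr.\tag{2.6}$$

By Schwarz's inequality, ‖p‖_κ ≤ √(3d)[σ]_κ, and the last term in (2.6) has norm at most C[σ]_κ. Since Y(0) = 0,

$$\Big|\int_0^\infty Y'e^{-\kappa s}ds\Big|\le\kappa Z_\kappa(w)\le\|Y'\|_\kappa.\tag{2.7}$$

Together with (2.3), this proves (2.4).

For the lower bound, let b_∞ be the gradient of N(ξ)/|ξ|. It is even, positively homogeneous of degree one, and Lipschitz with an absolute constant. Also |b − b_∞| ≤ C min(|ξ|,1). Therefore

$$\big|\sigma-|y|\,b_\infty(\nabla H)\big|\le C|\nabla v-y\nabla H|+C\min(|\nabla v|,1).\tag{2.8}$$

By (2.3) with κ/2 in place of κ,

$$[\min(|\nabla v|,1)]_\kappa\le C\sum_je^{-\kappa j}\min\big(W(v)e^{\kappa j/2},\,e^{2j}\big)\le C_\kappa W(v)^{1-\delta}.\tag{2.9}$$

The field |y|b_∞(∇H) contributes p₀|y| to p, where

$$p_0=\frac{\langle N\,\theta\cdot b_\infty(\nabla N)\rangle}{\langle N^2\rangle}.$$

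We claim that p₀ ≥ c√n. Let x̂ be x with x_\* replaced by 0. Direct substitution gives

$$\nabla N(\nabla N(x))=4N(x)\,\hat x,\qquad N(\nabla N(x))=4N(x)^2.$$

Using 3|N| ≤ |θ̂||∇N|, we obtain on the sphere

$$N\,\theta\cdot b_\infty(\nabla N)=\frac{4N^2|\hat\theta|^2}{|\nabla N|}-\frac{12N^4}{|\nabla N|^3}\ge\frac83\,\frac{N^2|\hat\theta|^2}{|\nabla N|}.$$

The mean of a homogeneous polynomial of degree 2r equals its standard Gaussian expectation divided by n(n+2)⋯(n+2r−2). This gives

$$\langle N^2\rangle=\frac{4m}{n(n+2)(n+4)},\qquad\langle N^2|\nabla N|^2\rangle\le\frac C{n^3},\qquad\langle N^2(1-|\hat\theta|^2)\rangle\le\frac{\langle N^2\rangle}{n+6}.$$

Apply Chebyshev's inequality to the probability measure with density N²/⟨N²⟩. With probability at least 1/2, both |∇N| ≤ C/√n and |θ̂|² ≥ 1/2. The claim follows.

Combining (2.3) and (2.6)–(2.9), we arrive at

$$\kappa Z_\kappa(w)\ge p_0Z_\kappa(v)-\sqrt n\,\big(CE_\kappa(v)+C_\kappa W(v)^{1-\delta}\big)-C\big(Z_\kappa(v)+E_\kappa(v)\big).$$

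For large n this is (2.5). ∎

**Proof of Theorem 2.** Convergence in energy follows because |1−τ| + τε < 1 on [τ̲, 3/2]. The first iterate is

$$u_1=\frac{\tau_0t}{2(n+6)}\,(1-|x|^2)N,$$

and for k ≥ 1

$$u_{k+1}=(1-\tau_k)u_k+\frac{\tau_k}{\tau_0}u_1-\frac{\tau_k\varepsilon}6\,Tb(\nabla u_k).$$

Put M_k = τ_kε√n ≥ C₀. The first two coefficients on the right are at most M_k/C₀ in absolute value. Write Z_k = Z_κ(u_k), E_k = E_κ(u_k) and W_k = W(u_k). For u₁ the coefficient y is a multiple of 1 − e^{−2s}, and u₁^⊥ = 0. From this and Lemma 2 we get absolute constants c₁ ≤ 1 ≤ C₁ such that

$$E_1\le C_1\kappa Z_1,\qquad W_1\le C_1Z_1,$$

$$W_{k+1}\le\frac{C_1M_k}\kappa\max(W_k,W_1),\qquad E_{k+1}\le C_1M_k(Z_k+E_k+E_1),\tag{2.10}$$

$$Z_{k+1}\ge\frac{M_k}\kappa\big(c_1Z_k-C_1E_k-C_\kappa W_k^{1-\delta}\big)-\frac{M_k}{C_0}(Z_k+Z_1).\tag{2.11}$$

Put D = 12C₁/c₁ and fix κ so small that C₁Dκ ≤ c₁/4. From now on κ, δ and C_κ are absolute constants. Define

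$$\overline W_k=C_1Z_1\prod_{i=1}^{k-1}\frac{C_1M_i}\kappa,\qquad\underline Z_k=Z_1\prod_{i=1}^{k-1}\frac{c_1M_i}{4\kappa}.$$

By (2.10), $W_k\le\overline W_k$. Choose C₀ so large that Lemma 2 applies, that C₀ ≥ 8κ/c₁, and that

$$\frac{c_1M}{4\kappa}\ge3^\delta\Big(\frac{C_1M}\kappa\Big)^{1-\delta}\qquad\text{for all }M\ge C_0.$$

Then

$$\underline Z_k\ge C_1^{-1}\,(3^{k-1}Z_1)^\delta\,\overline W_k^{\,1-\delta}.\tag{2.12}$$

Since Z₁ is proportional to τ₀t, we can take t so large that $C_\kappa\overline W_k^{\,1-\delta}\le c_1\underline Z_k/4$ for all k.

We prove by induction that

$$E_k\le D\kappa Z_k,\qquad Z_k\ge\underline Z_k.\tag{2.13}$$

This holds for k = 1. Suppose it holds for k. Then Z_k ≥ Z₁, and each of the three negative terms in (2.11) is at most c₁M_kZ_k/(4κ). Hence

$$Z_{k+1}\ge\frac{c_1M_k}{4\kappa}Z_k,\qquad E_{k+1}\le3C_1M_kZ_k\le D\kappa Z_{k+1}.$$

This proves (2.13).

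It remains to pass from Z_k to the maximum norm. Let ρ = e^{−s₀}, let U_k be the maximum of |u_k| on |x| ≤ ρ, and let y_k be the coefficient of H in u_k. The part of Z_k coming from s ≤ s₀ stays bounded, because u_k is bounded in H₀¹. On the other hand Z_k → ∞. For s ≥ s₀ we have |y_k| ≤ √(3d) U_k e^{3s}. Since 3δ − κ/2 = −κ/8, Hölder's inequality gives, for large k,

$$\frac{Z_k}2\le(\sqrt{3d}\,U_k)^\delta\int_{s_0}^\infty\big(|y_k|e^{-\kappa s/2}\big)^{1-\delta}e^{-\kappa s/8}\,ds\le C(\sqrt{3d}\,U_k)^\delta\,\overline W_k^{\,1-\delta}.$$

By (2.12) and (2.13), U_k is at least a fixed positive multiple of 3^k. ∎

The usual rules for choosing the step fall under this theorem with τ̲ = 2/3. Exact minimization of the energy along z_k gives 1/(1+ε) ≤ τ_k ≤ 1/(1−ε). The least-squares rule, which minimizes ‖Pu_{k+1} − f‖ in H^{−1}, gives |1−τ_k| ≤ ε(1+|τ_k|). Indeed, z_{k+1} differs from (1−τ_k)z_k by at most ε|τ_k|‖∇z_k‖₂ in energy, and one compares with the step τ = 1.

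Theorem 2 needs a large dimension and steps that are not too small. The second example removes both requirements by using the dependence on x that (B) permits.

**Theorem 3.** *Let n ≥ 3 and let Ω be a smooth bounded domain containing 0. There exist a smooth F(x,ξ) satisfying (A) with Λ = 1 and (B), and a nonzero complex function ψ ∈ L¹(Ω), with the following property. If f is smooth and*

$$\Big|\int_\Omega f\psi\,dx\Big|\ge1,\qquad0<\tau_k\le1,\qquad\sum\tau_k=\infty,$$

*then u_k → u in H₀¹, while the maximum of |u_k| on every neighborhood of 0 grows at least exponentially in τ₀ + ⋯ + τ_{k−1}.*

Equations with complex coefficients can have unbounded solutions (¹³,¹⁴). We need a related example in which the only complex term is a constant multiple of the identity. We use it in dual form, as a solution of infinite energy in the manner of Serrin (¹⁵).

**Lemma 3.** *For n ≥ 3 there exist a real symmetric positive definite matrix A(x), smooth and homogeneous of degree 0 in ℝⁿ∖{0}, a number β with Re β > 0, and a nonzero smooth solution ψ₁ of*

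$$\operatorname{div}\big((A+\beta I)\nabla\psi_1\big)=0\qquad\text{in }\mathbb R^n\setminus\{0\}\tag{2.14}$$

*that is homogeneous of degree 2 − n + μ, for some 0 < μ < 1/2.*

**Proof.** In this proof ∇, div and Δ act on the unit sphere, whose coordinates we now call θ₁, …, θ_n. Let ζ = θ₁ + iθ₂ and h = 1 − |ζ|². Then

$$\Delta\zeta=-(n-1)\zeta,\quad\nabla h\cdot\nabla\zeta=-2h\zeta,\quad|\nabla h|^2=4h(1-h),\quad\Delta h=2(n-2)-2nh.$$

Thus the odd function w = ζe^{ih} satisfies Δw = Q(h)w, where

$$Q(h)=-(n-1)+2i(n-2)-i(2n+4)h-4h(1-h).$$

Put z₀ = 2(n−2) − i(n−1). The number z₀Q(0) is purely imaginary, so z₀Q = hp + iq with real polynomials p(h), q(h).

Let R = θ₁∂₂ − θ₂∂₁. We have R·∇w = iw and ∇h·∇w = (−2h + 4ih(1−h))w. Define a real tangent field V by

$$(n-2)V=\tfrac12\,p\,\nabla h-\big(q+2h(1-h)p\big)R.$$

It commutes with the antipodal map, and

$$z_0\Delta w+(n-2)\,V\cdot\nabla w=0.\tag{2.15}$$

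Put L = max|V|² and

$$A=I+V\otimes\theta+\theta\otimes V+L\,\theta\otimes\theta.$$

Completing the square shows that A is positive definite. For ψ₁ = |x|^sΨ(θ), with z = 1 + β and ϱ = s(s+n−2), equation (2.14) becomes

$$z(\Delta+\varrho)\Psi+(s+n-2)\,V\cdot\nabla\Psi+s\operatorname{div}(\Psi V)+\varrho L\Psi=0.\tag{2.16}$$

For s near 2−n, the operator Δ + ϱ is invertible on odd functions. On odd functions in L², (2.16) is then an eigenvalue problem with eigenvalue z, for a compact operator depending continuously on s in norm.

At s = 2−n and z = z₀, equation (2.16) is the transpose of (2.15). By the Fredholm alternative z₀ is an eigenvalue. A nonzero eigenvalue of a compact operator persists under small perturbations. So for s = 2−n+μ with small μ > 0 there is an eigenvalue z near z₀, and its eigenfunction is smooth by elliptic regularity. Since Re z₀ ≥ 2, we have Re β > 0. ∎

**Proof of Theorem 3.** Choose a smooth χ with 0 ≤ χ ≤ 1, equal to 0 on [0,1] and to 1 for large arguments, such that |rχ′(r)| + |r²χ″(r)| is uniformly small. Put

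$$F(x,\xi)=\tfrac12|\xi|^2+\tfrac12\,\chi(|x||\xi|)\,\big(A(x)-I\big)\xi\cdot\xi.$$

The second term vanishes when |x||ξ| ≤ 1, so F is smooth. The matrix F_ξξ is uniformly close to (1−χ)I + χA, which gives (A). Where a_x ≠ 0 we have |a_x| ≤ C|ξ|/|x| ≤ C|ξ|², which gives (B). Moreover

$$|a(x,\xi)-A(x)\xi|\le C/|x|.\tag{2.17}$$

Dividing F, A and β by the same constant, we arrange that Λ = 1. Each step then reduces the error in energy by the factor 1 − λτ_k, so u_k → u in H₀¹.

The flux of ψ₁ through the sphere of radius r is O(r^μ) in absolute value. Hence (2.14) holds across the origin in the sense of distributions. By the Lax–Milgram theorem there is a solution ψ₂ ∈ H¹(Ω) of the same equation with the boundary values of ψ₁. Put ψ = ψ₁ − ψ₂ ∈ W₀^{1,1}(Ω). It is nonzero, because ψ₁ ∉ H¹. For every smooth v vanishing on ∂Ω,

$$\int A\nabla v\cdot\nabla\psi=-\beta\int\nabla v\cdot\nabla\psi.\tag{2.18}$$

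Consider the numbers

$$J_k=\int\nabla u_k\cdot\nabla\psi+\frac1\beta\int f\psi.$$

Test (1.2) with ψ and use (2.17) and (2.18). This gives

$$J_{k+1}=(1+\tau_k\beta)J_k+\tau_ke_k,\qquad|e_k|\le C\int\frac{|\nabla\psi|}{|x|}\,dx=:C_2.$$

The constant C₂ is finite, because |∇ψ₁| ≤ C|x|^{1−n+μ}, ∇ψ₂ ∈ L² and 1/|x| ∈ L². It does not depend on f or on the steps. If |J₀| ≥ 2C₂/Re β, then by induction

$$|J_{k+1}|\ge\big(1+\tfrac12\tau_k\operatorname{Re}\beta\big)|J_k|\qquad\text{for all }k.$$

Since J₀ = β^{−1}∫fψ, this condition takes the form stated in the theorem when ψ is replaced there by a suitable constant multiple.

Finally, Δψ₁ ∈ L¹, and integration by parts gives

$$\int\nabla u_k\cdot\nabla\psi=-\int u_k\,\Delta\psi_1-\int\nabla u_k\cdot\nabla\psi_2.$$

As u_k is bounded in H₀¹, it follows that |J_k| ≤ C max_{|x|≤ρ}|u_k| + C_ρ for every small ρ > 0, with constants independent of k. ∎

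We note two consequences of Theorems 2 and 3.

First, u_k − u solves a scalar uniformly elliptic linear equation with right-hand side Pu_k − f. Hence max|u_k − u| ≤ C‖Pu_k − f‖_p for p > n/2 ((³), Theorem 8.16), and these residuals tend to infinity. In Theorem 3 with n = 3 this includes the L² residual, which is the error bound used in (¹). That bound diverges along the iteration while the true error in energy tends to zero.

Second, suppose (1.2) is carried out by Galerkin's method in subspaces that exhaust H₀¹. For fixed k the discrete iterates converge to u_k in H₀¹. In our examples they therefore admit no maximum-norm bound independent of both k and the subspace.

We have not computed C₀, and the proof makes it very large. For integrands independent of x, our results leave open the case n = 3, and the case of a fixed integrand with arbitrarily small steps.
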